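\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\rm(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lc}{\mathsf L}
\newcommand{\Le}{\mathsf L_{\rm e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sgn}{sign}

\title{Sharp thresholds for the inward pointing condition in a
two-player game representation under state constraints}
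\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-player game representation of Basco and Dower, the maximizing
player selects a scalar state weight, and the Riccati feedback solves the
resulting constrained problem provided it points into the constraint set.
We determine how far the weight may vary before no compact set has this
property. The plants are time invariant, stabilizable, and linear up to a
diffeomorphism, with $n$ states. With two or more inputs, the largest
logarithmic ratio of constant weights that is allowed for every plant is
$2\pi/n+O(n^{-2})$. Below this threshold one ellipsoid serves the whole
interval of weights; above it a convex combination of two optimal gains can
be destabilizing. With one input and two constant weights, the threshold is
asymptotic to $2\pi/n$ for ellipsoids and to $8\arctan(\pi/2)/n$ for
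arbitrary compact sets. For measurable time dependent weights we determine
the order only: one ellipsoid serves all weights with values in an interval
of ratio $1+1/(60n)$.
\end{abstract}

\section{Introduction}

Inward pointing conditions are a standard hypothesis in optimal control under
state constraints, on finite and infinite horizons (\cite{aubin,BF,soner}).
They usually ask that \emph{some} admissible velocity enter the constraint
set. To obtain an explicit feedback law one needs more, namely that the
velocity prescribed by that law enter the set.

Basco and Dower (\cite{BD}), following work on barrier functions by Dower,
McEneaney, and Cantoni (\cite{DMC}), study the problem
\[
\text{minimize }\int_t^\infty\sup_{\alpha\ge0}
\big\{q(\tau,\alpha)|h(\xi(\tau))|^2+|u(\tau)|^2-b(\alpha)\big\}\,d\tau
\]
over the trajectory-control pairs of
\begin{equation}\label{system}
\xi'=\nabla h(\xi)^{-1}\big(Ah(\xi)+Bu\big),\qquad \xi(t)=x,\qquad
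\xi(\cdot)\subset\Omega,
\end{equation}
where $\Omega\subset\R^n$ is compact and $h$ is a diffeomorphism of $\R^n$.
They treat $\alpha(\cdot)$ as the strategy of a second player. Each strategy
gives a scalar weight $q(\cdot)=q(\cdot,\alpha(\cdot))$, a solution $P^q$ of
the Riccati equation
\begin{equation}\label{riccati}
-P'=A^\star P+PA-PBB^\star P+q(t)I,
\end{equation}
and a closed-loop matrix $\Gamma^q(t)=A-BB^\star P^q(t)$. The synthesis
theorem of \cite[Section 4]{BD} says that the Riccati feedback is optimal
against this strategy if
\begin{equation}\label{ipc}
\nabla h(x)^{-1}\Gamma^q(t)h(x)\in\inte T_\Omega(x)
\qquad\forall t\ge0,\ \forall x\in\partial\Omega .
\end{equation}
In \eqref{ipc} the weight depends on the strategy and on time, while $\Omega$
depends on neither. So there is a limit to the range of weights for which
the theorem can be used, however $\Omega$ and $h$ are chosen. Our aim is to
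find this limit.

The question is one of stability under arbitrary switching (see the survey
\cite{survey}). A linear-quadratic gain may be multiplied by any time
dependent factor larger than $1/2$ (\cite{AM,kalman,SA}), but changing the
weight also changes the direction of the gain. Gains with different scalar
weights are switched along nested ellipsoids in \cite{WB}, and weights for
which several discrete Riccati equations share a solution are sought in
\cite{LZ}. Switching among general stabilizing controllers can destabilize
(\cite{HM}), and a stable switched system need not have a quadratic Lyapunov
function (\cite{DM}). The closest quantitative work that we know is due to
Anderson and Green (\cite{AG}), who bound the Hilbert transform and the
gain/phase error of a rational function in terms of its McMillan degree.
Estimates of that kind, with the small gain theorem, suggest a margin of order
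$1/n$ for two constant weights. They do not give its value, and they do not
apply to time dependent weights.

In this work $A$ and $B$ are constant and $(A,B)$ is stabilizable. Let
$L=\log(q_+/q_-)$, where $q_-<q_+$ are two constant weights. We prove that the
supremum of the $L$ up to which \eqref{ipc} can be satisfied for both weights,
for every plant with $n$ states, is asymptotically as follows.
\begin{center}
\begin{tabular}{l|cc}
 & $h(\Omega)$ an ellipsoid & $\Omega$ any compact set\\ \hline
two or more inputs & $2\pi/n$ & $2\pi/n$\\
one input & $2\pi/n$ & $8\arctan(\pi/2)/n\approx 8.03/n$
\end{tabular}
\end{center}
Thus, in the worst case, allowing general compact sets gains nothing with two
inputs, and gains a factor of about $1.28$ with one. In the two-input examples
the conclusion of the synthesis theorem also fails, on every compact
neighborhood of the equilibrium. Finally, we show that one ellipsoid satisfies
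\eqref{ipc} for all measurable weights with values in $[q_-,q_+]$ as soon as
$q_+/q_-\le1+1/(60n)$. Here the order $1/n$ is optimal, but we do not find the
best constant.

Section \ref{sec:prel} fixes notation and quotes two classical results.
Section \ref{sec:adm} relates \eqref{ipc} to switched systems.
Section \ref{sec:main} states and proves the thresholds. Three lemmas on
rational functions are proved in the Appendix.

\section{Preliminaries}\label{sec:prel}

We write $M^\star$ for the conjugate transpose of a matrix and $\norm M$ for
its operator norm. If $M$ is square, $\re M=(M+M^\star)/2$ and
$\im M=(M-M^\star)/2i$. The contingent cone to $\Omega$ at $x$ is
$T_\Omega(x)$. Time is denoted by $t$ and the Laplace variable by $s$. For a
matrix function $G(s)$ we put $\norm G_\infty=\sup_{\omega\in\R}\norm{G(i\omega)}$.
A \emph{unit} is a square real rational matrix function $\Phi$ with
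$\Phi(\infty)=I$ such that neither $\Phi$ nor $\Phi^{-1}$ has a pole in
$\{\re s\ge0\}$. The conjugate of a smooth $2\pi$-periodic function $f$ is
\begin{equation}\label{conj}
\tilde f(\theta)=\frac1{2\pi}\,{\rm p.v.}\!\int_{-\pi}^{\pi}
f(\theta-t)\cot(t/2)\,dt .
\end{equation}

\begin{proposition}[Nagumo, see \cite{aubin}]\label{nagumo}
If $\Omega\subset\R^n$ is closed and $\Gamma y\in T_\Omega(y)$ for all
$y\in\partial\Omega$, then $e^{t\Gamma}\Omega\subset\Omega$ for all $t\ge0$.
\end{proposition}

\begin{proposition}[bounded real lemma, \cite{BEFB,ZDG}]\label{brl}
Let $F,B,C,D$ be real matrices, with $F$ Hurwitz and
$\norm{D+C(sI-F)^{-1}B}_\infty<\gamma$. Then there is $X=X^\star>0$ such that
\[
2\ps{Xy}{Fy+Bw}+|Cy+Dw|^2<\gamma^2|w|^2\qquad\forall (y,w)\ne0 .
\]
If $D=0$ and $\gamma=1$, there is also $P=P^\star$ such that
$F^\star P+PF+PBB^\star P+C^\star C=0$ and $F+BB^\star P$ is Hurwitz.
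\end{proposition}

\section{Riccati feedback and admissible constraints}\label{sec:adm}

The following assumptions hold throughout.

\begin{hypothesis}\label{H}
\leavevmode
\begin{enumerate}
\item The \emph{plant} $(A,B)\in\R^{n\times n}\times\R^{n\times m}$ is
constant and stabilizable.
\item A \emph{weight} is a measurable function $q:[0,\infty)\to(0,\infty)$
that is bounded and bounded away from zero.
\end{enumerate}
\end{hypothesis}

Let $P^q(t)$ be the limit, as $T\to\infty$, of the solutions of
\eqref{riccati} with $P(T)=0$. By the classical theory (\cite{AM}),
$\ps{P^q(t)y_0}{y_0}$ is the minimum of $\int_t^\infty(q|y|^2+|u|^2)$ subject
to $y'=Ay+Bu$, $y(t)=y_0$. The optimal trajectory solves $y'=\Gamma^qy$, and it
and the optimal control decay exponentially. For constant $q$ we write $P_q$,
$K_q=B^\star P_q$, and $\Gamma_q=A-BK_q$. Then $\Gamma_q$ is Hurwitz and $P_q$
is a smooth function of $q$. The constrained value function is
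\[
W^q(t,x)=\inf\Big\{\int_t^\infty\big(q|h(\xi)|^2+|u|^2\big)\,:\,
(\xi,u)\text{ satisfies \eqref{system}}\Big\}.
\]

\begin{remark}
We have doubled the cost of \cite{BD}, so that the control weight is $I$ and
$\Gamma^q$ is the optimal closed-loop matrix. We omit the term
$\int b(\alpha)$, which does not depend on the control. In \cite{BD},
condition \eqref{ipc} is printed with $\nabla h(x)^{\star}$ in the place of
$\nabla h(x)^{-1}$. The form \eqref{ipc} is the one that feasibility requires,
and the two agree when $h$ is the identity.
\end{remark}

Since $T_{h(\Omega)}(h(x))=\nabla h(x)T_\Omega(x)$, we may read \eqref{ipc} in
the coordinates $y=h(x)$.

\begin{definition}
A family of real $n\times n$ matrices is \emph{admissible} if there is a
nonempty compact $\Omega\subset\R^n$ such that $\Gamma y\in\inte T_\Omega(y)$
for every $\Gamma$ in the family and every $y\in\partial\Omega$. It is
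\emph{quadratically admissible} if $\Omega$ can be taken to be an ellipsoid
$\{y:\ps{Xy}y\le1\}$ with $X>0$, that is, if $\Gamma^\star X+X\Gamma<0$ for
every $\Gamma$ in the family.
\end{definition}

Given two matrices $\Gamma_\pm$, a \emph{switched trajectory} is a solution on
$[0,\infty)$ of $y'=\Gamma(t)y$, where $\Gamma(\cdot)$ is piecewise constant
with values in the segment $[\Gamma_-,\Gamma_+]$. Part (ii) of the next result
is the usual construction of a Lyapunov norm (\cite{MP}).

\begin{proposition}\label{switch}
\leavevmode
\begin{enumerate}
\item If some switched trajectory is unbounded, then no compact set with
nonempty interior is forward invariant for both $\Gamma_-$ and $\Gamma_+$, and
$\{\Gamma_-,\Gamma_+\}$ is not admissible.
\item If there is $c$ such that $\norm y_2\le c|y(0)|$ for all switched
trajectories, then $\{\Gamma_-,\Gamma_+\}$ is admissible.
\end{enumerate}
\end{proposition}

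\begin{proof}
(i) Let $\Gamma(\cdot)$ have an unbounded solution. The initial states of its
bounded solutions form a proper subspace $\mathcal V$. By the Lie product
formula, a compact set $\Omega$ invariant for $\Gamma_\pm$ is invariant for
every matrix of the segment. So $\Omega\subset\mathcal V$. Hence $\Omega$ has
empty interior, and so does $T_\Omega(y)\subset\mathcal V$ for every
$y\in\Omega=\partial\Omega$. The last claim follows from
Proposition \ref{nagumo}.

(ii) Integrating $(|y|^2)'\le c_1|y|^2$ gives $|y(t)|\le c_2|y(0)|$. Applying
this to time shifts gives $t|y(t)|^2\le c_2^2c^2|y(0)|^2$. Iterating,
$|y(t)|\le c_3e^{-\sigma t}|y(0)|$ with uniform constants $c_3,\sigma>0$. Let
$\nu(x)$ be the supremum of $e^{\sigma t}|y(t)|$ over $t\ge0$ and all switched
trajectories from $x$. Then $\nu$ is a norm and
$\nu(e^{t\Gamma_\pm}x)\le e^{-\sigma t}\nu(x)$. So $\nu(x+t\Gamma_\pm x)<1$
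when $\nu(x)=1$ and $t>0$ is small, and the unit ball of $\nu$ is the required
set.
\end{proof}

For constant weights $p,q$ put
\[
N_q(s)=(sI-\Gamma_q)^{-1}B,\qquad \Phi_{p,q}=I+(K_p-K_q)N_q,\qquad
T_q=q(\partial_qK_q)N_q .
\]
The next identities are forms of Kalman's return difference equality
(\cite{kalman}).

\begin{lemma}\label{identities}
The function $\Phi_{p,q}$ is a unit, and on the imaginary axis
\[
qN_q^\star N_q\le I,\qquad
\Phi_{p,q}^\star\Phi_{p,q}=I+(p-q)N_q^\star N_q,\qquad
0\le\re T_q\le\tfrac12I .
\]
Moreover, for every $K\in\R^{m\times n}$,
\begin{equation}\label{det}
\det\big(I+(K-K_q)N_q(s)\big)=\frac{\det(sI-A+BK)}{\det(sI-\Gamma_q)} .
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{det} follows from $\det(I+UV)=\det(I+VU)$. It shows that
$\Phi_{p,q}$ is a unit. If $\Gamma_q^\star X+X\Gamma_q+Y=0$ with $X=X^\star$,
then $N_q^\star YN_q=2\re(B^\star XN_q)$ on the imaginary axis. The algebraic
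Riccati equation provides three such pairs $(X,Y)$:
\[
(P_q,\ qI+K_q^\star K_q),\qquad
\big(P_p-P_q,\ (p-q)I-(K_p-K_q)^\star(K_p-K_q)\big),\qquad
(q\partial_qP_q,\ qI).
\]
The first gives $qN_q^\star N_q+(I-K_qN_q)^\star(I-K_qN_q)=I$. The second gives
the identity for $\Phi_{p,q}$. The third gives $2\re T_q=qN_q^\star N_q$.
\end{proof}

\section{Sharp thresholds}\label{sec:main}

Let $\Lc(n,m)$ be the supremum of all $L$ such that
$\{\Gamma_{q_-},\Gamma_{q_+}\}$ is admissible for every stabilizable plant with
$n$ states and $m$ inputs and all constants $0<q_-<q_+\le e^Lq_-$. Define
$\Le(n,m)$ in the same way with quadratic admissibility. Clearly $\Le\le\Lc$.

\begin{theorem}\label{thm:multi}
\leavevmode
\begin{enumerate}
\item For every stabilizable plant, the family $\{\Gamma_q:q_-\le q\le q_+\}$
is quadratically admissible whenever $0<\log(q_+/q_-)\le2\pi/(n+40)$.
\item For every $n\ge3$ there are a plant with two inputs and $A$ Hurwitz, and
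constant weights with
\[
\frac{q_+}{q_-}=\tan^4\Big(\frac\pi4+\frac{\pi}{4(n-1)}\Big),
\]
such that a convex combination of $\Gamma_{q_-}$ and $\Gamma_{q_+}$ has a
positive eigenvalue.
\end{enumerate}
Consequently $\Lc(n,m)$ and $\Le(n,m)$ are both $2\pi/n+O(n^{-2})$, uniformly
in $m\ge2$.
\end{theorem}

\begin{theorem}\label{thm:single}
For plants with one input,
\[
\lim_{n\to\infty}n\,\Le(n,1)=2\pi,\qquad
\lim_{n\to\infty}n\,\Lc(n,1)=8\arctan\frac\pi2 .
\]
\end{theorem}

\begin{theorem}\label{thm:tv}
Consider a stabilizable plant and constants $0<q_-<q_+\le(1+\frac1{60n})q_-$.
The family of all matrices $\Gamma^q(t)$, where $t\ge0$ and $q(\cdot)$ is any
measurable weight with values in $[q_-,q_+]$, is quadratically admissible.
\end{theorem}

\begin{corollary}\label{cor}
Let $h$ be any diffeomorphism of $\R^n$.
\begin{enumerate}
\item In the setting of Theorem \ref{thm:tv} there is a compact neighborhood
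$\Omega$ of $h^{-1}(0)$ such that $W^q(t,x)=\ps{h(x)}{P^q(t)h(x)}$ for all
$t\ge0$, $x\in\Omega$, and all measurable weights with values in $[q_-,q_+]$.
\item For the plant of Theorem \ref{thm:multi}{\rm(ii)} and every compact
neighborhood $\Omega$ of $h^{-1}(0)$, there are $q\in\{q_-,q_+\}$ and
$x\in\Omega$ with $\ps{h(x)}{P_qh(x)}<W^q(0,x)<\infty$.
\item For the same plant, let $q(\cdot)$ equal $q_+$ on $[0,T)$ and $q_-$
afterwards. If $T$ is large, no nonempty compact set satisfies \eqref{ipc} for
this one weight.
\end{enumerate}
\end{corollary}

\begin{remark}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $n=640$ the two weights in Theorem \ref{thm:multi}(ii) differ by
less than one percent.
\item Corollary \ref{cor}(ii) shows that, for these plants, no weakening of
\eqref{ipc} can extend the synthesis theorem to both weights on a compact
neighborhood of the equilibrium.
\item By Corollary \ref{cor}(iii), the constant $1/60$ in Theorem \ref{thm:tv}
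cannot be replaced by a number larger than $2\pi$. We do not know its best
value. Nor do we claim the constant $8\arctan(\pi/2)$ for more than two
weights.
\end{enumerate}
\end{remark}

\subsection{Proofs for several inputs}

We begin with a bound on the rate at which the weight rotates the gain.

\begin{lemma}\label{rotation}
Let $S_q=\frac14(T_q(0)-T_q(0)^\star)$, a real skew-symmetric matrix. Then
$\norm{T_q-S_q}_\infty\le(n+38)/4$.
\end{lemma}

\begin{proof}
Drop the index $q$ and fix $\omega_0>0$. The function
$F(\zeta)=4T\big(\omega_0\frac{1-\zeta}{1+\zeta}\big)-I$ is holomorphic near the
closed unit disc. By Lemma \ref{identities}, $E(\theta)=\re F(e^{i\theta})$
satisfies $\norm E\le1$. Also $\im F(e^{i\theta})=\tilde E(\theta)+\im F(0)$.
The angles $0,\pi,\mp\pi/2$ correspond to $s=0,\infty,\pm i\omega_0$. Since $T$
is real, $\norm{\tilde E(\pi/2)}=\norm{\tilde E(-\pi/2)}$. As $T(\infty)=0$,
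\[
T(i\omega_0)-S=\re T(i\omega_0)
+i\big(\im T(i\omega_0)-\tfrac12\im T(0)-\tfrac12\im T(\infty)\big).
\]
The constant $\im F(0)$ cancels in the last bracket, so
\begin{equation}\label{four}
\norm{T(i\omega_0)-S}\le\frac12+\frac18\Sigma,\qquad
\Sigma=\sum_{j=0}^3\norm{\tilde E(j\pi/2)} .
\end{equation}

Choose unit vectors $v_j$ with
$|v_j^\star\tilde E(j\pi/2)v_j|=\norm{\tilde E(j\pi/2)}$, and put
\[
v(\theta)=\sum_{j=0}^3\mathcal F(\theta-j\pi/2)\,v_j,\qquad
\mathcal F(\theta)=\Big(\frac{\sin4\theta}{8\sin(\theta/2)}\Big)^2 .
\]
The Fej\'er kernel $\mathcal F$ has degree $7$, and its eight translates by
multiples of $\pi/4$ sum to $1$. Hence $|v|\le1$, and $|v'|\le7$ by Bernstein's
inequality. Moreover $v(j\pi/2)=v_j$, and $v$ vanishes at the odd multiples of
$\pi/4$.

The real function $f=v^\star Ev$ satisfies $|f|\le1$ and is rational in
$\zeta=e^{i\theta}$. The entries of $E$ have a common denominator with at most
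$n$ zeros in the disc, and the two factors $v$ add a pole of order at most
$14$ at the origin. By Lemma \ref{A1}, the total variation of $\tilde f$ is at
most $4(n+14)$. On the other hand, \eqref{conj} gives, for every $\theta$,
\[
\big|\tilde f(\theta)-v(\theta)^\star\tilde E(\theta)v(\theta)\big|
\le\frac1{\pi}\int_0^\pi\min\{2,14t\}\,\frac2t\,dt
=\frac4\pi(1+\log7\pi)<5.5 .
\]
Summing the increments of $\tilde f$ between consecutive multiples of $\pi/4$,
we obtain $2\Sigma-88\le4(n+14)$. Thus $\Sigma\le2n+72$, and the conclusion
follows from \eqref{four}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}{\rm(i)}]
Index all matrices by $z=\log q$. This variable ranges over an interval $J$ of
length $L\le\pi/(2\gamma)$, where $\gamma=(n+40)/4$. By Lemma \ref{rotation} and
Proposition \ref{brl} there are matrices $X_z>0$ with
\begin{equation}\label{lmi}
2\ps{X_zy}{\Gamma_zy+Bw}+|(\partial_zK_z)y-S_zw|^2<\gamma^2|w|^2
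\qquad\forall(y,w)\ne0 .
\end{equation}
A solution of this strict inequality remains a solution for nearby $z$. So we
may take $z\mapsto X_z$ piecewise constant. Put $X=\int_JX_z\,dz$.

Fix $z_0\in J$ and $y\ne0$, and let $w(z)=(K_z-K_{z_0})y$. Then
$\Gamma_zy+Bw(z)=\Gamma_{z_0}y$ and $w'(z)=(\partial_zK_z)y$. Integrating
\eqref{lmi},
\[
2\ps{Xy}{\Gamma_{z_0}y}<\gamma^2\int_J|w|^2\,dz-\int_J|w'-S_zw|^2\,dz .
\]
Since $S_z$ is skew-symmetric, $\rho=|w|$ satisfies $|\rho'|\le|w'-S_zw|$ a.e.
Since $\rho(z_0)=0$, Wirtinger's inequality on each side of $z_0$ gives
$\int_J\rho^2\le(2L/\pi)^2\int_J\rho'^2$. Hence $\ps{Xy}{\Gamma_{z_0}y}<0$.
\end{proof}

The examples are specified through the closed loop at the weight $1$. The next
lemma recovers a plant from such data.

\begin{lemma}\label{realize}
Fix $n$, $m$, and $q_\pm>0$. For small $\lambda>0$ let
$N^\lambda=C_\lambda(sI-F_\lambda)^{-1}B_\lambda$ be real, with $F_\lambda$
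Hurwitz of order $n$ and $\limsup_{\lambda\to0}\norm{N^\lambda}_\infty\le1$. For
$q=q_\pm$ let $V_q^\lambda$ be $m\times m$ units whose McMillan degrees, norms,
and inverse norms are bounded independently of $\lambda$. Suppose that
\begin{equation}\label{approx}
\norm{(V_q^\lambda)^\star V_q^\lambda-I-(q-1)(N^\lambda)^\star N^\lambda}_\infty
\to0\qquad\text{as }\lambda\to0 .
\end{equation}
Then there are plants with $n$ states, $m$ inputs, and $A$ Hurwitz, depending
on $\lambda$, such that $\norm{\Phi_{q,1}-V_q^\lambda}_\infty\to0$ for $q=q_\pm$.
\end{lemma}

\begin{proof}
Take $Q=c_\lambda C_\lambda^\star C_\lambda+\eps_\lambda I$, with
$c_\lambda\to1$ and $\eps_\lambda>0$ chosen so that
$N=Q^{1/2}(sI-F_\lambda)^{-1}B_\lambda$ satisfies $\norm N_\infty<1$ and
$\norm{N^\star N-(N^\lambda)^\star N^\lambda}_\infty\to0$. After a change of
coordinates, $N=(sI-F)^{-1}B$. Let $P$ be given by Proposition \ref{brl} with
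$C=I$, and put $A=F+BB^\star P$. Then $A$ is Hurwitz,
$A^\star P+PA-PBB^\star P+I=0$, and $A-BB^\star P=F$ is Hurwitz. So $P=P_1$ and
$N=N_1$. Now apply Lemma \ref{identities} and Lemma \ref{A3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}{\rm(ii)}]
Let $k=n-1$ and $\mu_j=\lambda^j$ for $0\le j\le k$. Consider the row vector
\[
N^\lambda(s)=\frac1{\sqrt2\,(s+1)}
\Bigg(\prod_{\substack{1\le j\le k\\ j\text{ odd}}}\frac{s-\mu_j}{s+\mu_j},\
\prod_{\substack{1\le j\le k\\ j\text{ even}}}\frac{s-\mu_j}{s+\mu_j}\Bigg).
\]
It has a stable realization with $n$ states, and $\norm{N^\lambda}_\infty\le1$.
Let $R(\beta)$ be the rotation of $\R^2$ through the angle $\beta$. Put
$c_{-1}=0$ and $c_j=R(j\pi/2)(1,1)^\star/\sqrt2$ for $j\ge0$. Given $q=r^2$ with
$r>0$, define $\vartheta\in(-\pi/2,\pi/2)$ by
\begin{equation}\label{angle}
\sin\vartheta=\frac{q-1}{q+1},\qquad\text{so that}\qquad
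\cos\vartheta=\frac{2r}{q+1},\qquad r=\tan\Big(\frac\pi4+\frac\vartheta2\Big).
\end{equation}
Let $Z_{-1}=I$ and $Z_j=R(-j\vartheta)\big(I+(r-1)c_jc_j^\star\big)$ for
$j\ge0$, and set
\[
V_q^\lambda=U_k\cdots U_1U_0,\qquad
U_j(s)=\frac{sI+\mu_jZ_jZ_{j-1}^{-1}}{s+\mu_j}.
\]
The eigenvalues of $Z_0$ are $1$ and $r$. For $j\ge1$ the matrix
$Z_jZ_{j-1}^{-1}$ has determinant $1$ and trace $(r+1/r)\cos\vartheta=2$. So
each $U_j$ is a fixed unit with rescaled argument, and $V_q^\lambda$ has the
bounds required in Lemma \ref{realize}.

We check \eqref{approx}. For $0\le j\le k$,
\begin{equation}\label{Z}
Z_j^\star Z_j=I+(q-1)c_jc_j^\star,\qquad
Z_{j-1}^\star Z_j-Z_j^\star Z_{j-1}
=(q-1)(c_{j-1}c_j^\star-c_jc_{j-1}^\star).
\end{equation}
The first identity is clear, also for $j=-1$, and so is the second for $j=0$.
For $j\ge1$, in the positively oriented orthonormal basis $(c_{j-1},c_j)$,
\[
Z_{j-1}^\star Z_j=\begin{pmatrix}r\cos\vartheta&q\sin\vartheta\\
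-\sin\vartheta&r\cos\vartheta\end{pmatrix},
\]
and the second identity follows from \eqref{angle}. Now take any sequence of
pairs $(\lambda,\omega)$ with $\lambda\to0$. Along a subsequence there is $j$
such that $i\omega/\mu_j\to\sigma\in i\R\cup\{\infty\}$, while
$\omega/\mu_l\to0$ for $l<j$ and $|\omega|/\mu_l\to\infty$ for $l>j$. Then
\[
V_q^\lambda(i\omega)\to V=\frac{\sigma Z_{j-1}+Z_j}{\sigma+1},\qquad
N^\lambda(i\omega)\to N=\frac{\sigma c_{j-1}^\star+c_j^\star}{\sigma+1}.
\]
By \eqref{Z} and $\bar\sigma=-\sigma$ we have $V^\star V=I+(q-1)N^\star N$. This
proves \eqref{approx}.

Finally let $r=\tan(\frac\pi4+\frac\pi{4k})$ and $q_\pm=r^{\pm2}$. The
corresponding angles are $\pm\pi/(2k)$. With $D=I+(r-1)c_kc_k^\star$,
\[
V_{q_+}^\lambda(0)=-R(\pi/2)D,\qquad V_{q_-}^\lambda(0)=R(\pi/2)D^{-1}.
\]
Fix $\theta$ with $1/(1+r^2)<\theta<1/2$. Then
\[
\det\big((1-\theta)V_{q_-}^\lambda(0)+\theta V_{q_+}^\lambda(0)\big)
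=(1-2\theta)\Big(\frac{1-\theta}r-\theta r\Big)<0 .
\]
By Lemma \ref{realize}, for small $\lambda$ there is a plant for which this
determinant remains negative with $\Phi_{q_\pm,1}$ in place of
$V^\lambda_{q_\pm}$. By \eqref{det}, the characteristic polynomial of
$(1-\theta)\Gamma_{q_-}+\theta\Gamma_{q_+}$ is negative at $s=0$. So it has a
positive root.

The last assertion of the theorem follows from Proposition \ref{switch}(i),
after adding zero columns to $B$ if $m>2$, because
$4\log\tan(\frac\pi4+\frac\pi{4k})=2\pi/k+O(k^{-3})$.
\end{proof}

\subsection{A single input}

Let $m=1$, $L=\log(q_+/q_-)$, and $\Gamma_\pm=\Gamma_{q_\pm}$. Put
\[
\bar\Gamma=\tfrac12(\Gamma_-+\Gamma_+),\qquad C=\tfrac12(K_{q_+}-K_{q_-}),
\qquad H(s)=\frac{\det(sI-\Gamma_+)}{\det(sI-\Gamma_-)} .
\]
The segment $[\Gamma_-,\Gamma_+]$ consists of the matrices
$\bar\Gamma+\delta BC$ with $|\delta|\le1$. Since
$\det(sI-\Gamma_\pm)=(1\pm C(sI-\bar\Gamma)^{-1}B)\det(sI-\bar\Gamma)$,
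\[
M(s):=C(sI-\bar\Gamma)^{-1}B=\frac{H(s)-1}{H(s)+1}.
\]
By \eqref{det}, $\partial_q\log\det(sI-\Gamma_q)=T_q(s)/q$. So
$\log H=\int_{q_-}^{q_+}T_q\,dq/q$ is a bounded holomorphic logarithm of $H$ on
the closed right half-plane, real on the real axis.

\begin{lemma}\label{phase}
The odd function $\varphi(\omega)=\frac12\im\log H(i\omega)$ vanishes at $0$ and
$\infty$, and its total variation on $(0,\infty)$ is at most $nL/4$. In
particular $|\varphi|\le nL/8$. Also $0\le\log|H(i\omega)|\le L/2$. If
$nL<4\pi$, then $\bar\Gamma$ is Hurwitz.
\end{lemma}

\begin{proof}
Map the half-plane to the disc and apply Lemma \ref{A1} to $4\re T_q-1$. The
variation of $\im T_q(i\omega)$ on $\R$ is then at most $n$. By symmetry its
variation on $(0,\infty)$ is at most $n/2$. Integrate this bound, and the
bound $0\le\re T_q\le1/2$, with respect to $dq/q$. If $nL<4\pi$, the maximum
principle gives $|\im\log H|<\pi$ for $\re s\ge0$. There
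$\det(sI-\bar\Gamma)=\frac12(1+H)\det(sI-\Gamma_-)$ does not vanish.
\end{proof}

For $p\in L^2(\R)$ let $\mathcal Mp$ be the Fourier multiplier $M(i\omega)$
applied to $p$. Let $a_*=\arctan(\pi/2)$. The circle criterion would require
$|\varphi|<\pi/4$. The next lemma goes further, because a large phase can occur
only in one narrow band of frequencies.

\begin{lemma}\label{coercive}
Let $\pi/4<a<a_*$. There are $c>0$ and $n_0$ such that, if $n\ge n_0$ and
$nL\le8a$, then $\norm{p-\delta\mathcal Mp}_2\ge c\norm p_2$ for all real
$p\in L^2(\R)$ and all measurable $\delta:\R\to[-1,1]$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of plants and weights with $n\to\infty$, and of
functions $p,\delta$, such that $\norm p_2=1$ and
$\norm{p-\delta\mathcal Mp}_2\to0$. We pass to subsequences freely. By Lemma
\ref{phase}, $M(i\omega)=\tanh(\frac12\log H(i\omega))=i\tan\varphi(\omega)+O(L)$
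uniformly in $\omega$. Let $w$ be the real function with
$\hat w=i(\tan\varphi)\hat p$. Then
\begin{equation}\label{pw}
\norm{p-\delta w}_2\to0 .
\end{equation}
Let $a_1=\max|\varphi|$ and $\bar a=\lim a_1\le a$. By \eqref{pw},
$\liminf\norm w_2\ge1$, so $\bar a\ge\pi/4$. Put $b=a_*-\bar a$ and
$\beta=(a_*-a)/2$. Note that $0<b\le a_*-\pi/4$, so that
$\cos2b\ge\sin2a_*>0.9$.

\emph{Step 1: one narrow band.} Let $J$ be a component of
$\{\omega>0:|\varphi(\omega)|>\beta\}$ on which $|\varphi|$ attains $a_1$. The
sign of $\varphi$ is constant on $J$. If $|\varphi|$ takes a value $a_2$ at a
positive frequency outside $J$, its variation on $(0,\infty)$ is at least
$2a_1+2a_2-2\beta$. So $a_2\le a+\beta-a_1=a_*-\beta-a_1$. Hence, for large $n$,
\begin{equation}\label{outside}
|\varphi|\le b\qquad\text{outside }J\cup(-J).
\end{equation}
Write $J=(\omega_0(1-\eta),\omega_0(1+\eta))$ with $0<\eta<1$, and let $\mu$ be
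harmonic measure on the imaginary axis at the point $s=\omega_0$. Since
$\int(\log H)^2d\mu=(\log H(\omega_0))^2\ge0$,
\[
4\beta^2\frac{2\eta}{5\pi}\le\int(\im\log H)^2\,d\mu
\le\int(\log|H|)^2\,d\mu\le\frac{L^2}4 .
\]
Therefore $\eta\to0$.

\emph{Step 2: averaging in the band.} Split $w=w_1+w_2$, where $\hat w_1$ is
the restriction of $\hat w$ to $J\cup(-J)$. Let $\tilde w_1$ be the Hilbert
transform of $w_1$ on the line. Then $w_1+i\tilde w_1=e^{i\omega_0t}v(t)$, with
$\norm v_2^2=2\norm{w_1}_2^2$ and $\norm{v'}_2\le\eta\omega_0\norm v_2$. The
function $\chi(x)=\frac12|\sin2x|-\frac1\pi$ has mean zero, so it has a periodic
primitive $\chi_1$. We have
\[
|w_1\tilde w_1|-\frac{|v|^2}\pi=|v|^2\chi(\omega_0t+\arg v)
=\frac1{\omega_0}\frac d{dt}\Big(|v|^2\chi_1(\omega_0t+\arg v)\Big)
+O\Big(\frac{|v||v'|}{\omega_0}\Big),
\]
where the products with $|v|^2$ are taken to be $0$ when $v=0$. Integration
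gives
\begin{equation}\label{average}
\int|w_1\tilde w_1|\,dt=\Big(\frac2\pi+O(\eta)\Big)\norm{w_1}_2^2 .
\end{equation}

\emph{Step 3: conclusion.} Let $x_j=\lim\norm{w_j}_2$. Since $\varphi$ has
constant sign on $J$, Plancherel's theorem gives
$|\ps p{\tilde w_1}|\ge\norm{w_1}_2^2\cot a_1$. By \eqref{pw},
$|\ps p{\tilde w_1}|\le\int(|w_1|+|w_2|)|\tilde w_1|\,dt+o(1)$. So
\eqref{average} yields
\begin{equation}\label{x1}
x_1^2\cot\bar a\le\frac2\pi x_1^2+x_1x_2 .
\end{equation}
By \eqref{outside} and \eqref{pw}, $x_2^2\cot^2b\le1\le x_1^2+x_2^2$. Thus
$x_1>0$ and $x_2/x_1\le\sin b/\sqrt{\cos2b}<1.1\sin b$. But $2/\pi=\cot a_*$, so
\eqref{x1} gives
\[
\frac{x_2}{x_1}\ge\cot\bar a-\cot a_*=\frac{\sin b}{\sin\bar a\,\sin a_*}
\ge\Big(1+\frac4{\pi^2}\Big)\sin b>1.4\sin b .
\]
This is a contradiction.
\end{proof}

The bound on the phase in Lemma \ref{phase} is asymptotically attained.

\begin{lemma}\label{spike}
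Let $0<\psi<\pi$. For each large $n$ there are a single-input plant with $A$
Hurwitz and constant weights $q_\pm$ such that, as $n\to\infty$,
\[
nL\to4\psi,\qquad H(i)\to e^{i\psi},\qquad
\sup_{|\omega|\ge3}|H(i\omega)-1|\to0 .
\]
\end{lemma}

\begin{proof}
Let $k=\lfloor(n-1)/2\rfloor$ and $\mu_j=\lambda^j$. With $q,r,\vartheta$
related by \eqref{angle}, put
\[
\Pi_\beta(s)=\prod_{j=1}^k
\frac{(s-i+\mu_je^{i\beta})(s+i+\mu_je^{-i\beta})}{(s-i+\mu_j)(s+i+\mu_j)},
\qquad N^\lambda=\frac{\Pi_{\pi/2}}{s+1},\qquad
V_q^\lambda=\frac{s+r}{s+1}\,\Pi_\vartheta .
\]
The function $N^\lambda$ has a real stable realization with $n$ states, one of
them redundant if $n$ is even. Since $\cos\vartheta>0$, the $V_q^\lambda$ are
units with the bounds required in Lemma \ref{realize}.

Take a sequence of pairs $(\lambda,\omega)$ with $\lambda\to0$ and $\omega\ge0$.
Along a subsequence one of two cases occurs. In the first,
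$|\omega-1|/\mu_1\to\infty$. Then $\Pi_\beta(i\omega)\to1$, and we use
$|i\omega+r|^2/|i\omega+1|^2=1+(q-1)/|i\omega+1|^2$. In the second,
$\omega\to1$, and for some $j$ we have $(\omega-1)/\mu_j\to\nu\in\R\cup\{\infty\}$
while all factors of $\Pi_\beta$ with other indices tend to numbers of modulus
one. Then
\[
|N^\lambda(i\omega)|^2\to\frac{(\nu+1)^2}{2(\nu^2+1)}\le1,\qquad
|V_q^\lambda(i\omega)|^2\to\frac{q+1}2\,
\frac{\nu^2+2\nu\sin\vartheta+1}{\nu^2+1}
=1+(q-1)\frac{(\nu+1)^2}{2(\nu^2+1)} .
\]
So $\limsup\norm{N^\lambda}_\infty\le1$ and \eqref{approx} holds, and Lemma
\ref{realize} applies.

Take $\vartheta=\psi/(2k-1)$, the corresponding $r$, and $q_\pm=r^{\pm2}$. Then
$L=4\log r$, so $nL\to4\psi$. By \eqref{det}, $H=\Phi_{q_+,1}/\Phi_{q_-,1}$.
For fixed $n$ and $\lambda\to0$ we therefore have
\[
H(i)\to\frac{i+r}{i+1/r}\,e^{2ik\vartheta}=re^{i\psi},\qquad
H(i\omega)\to\frac{i\omega+r}{i\omega+1/r}\quad\text{uniformly for }|\omega|\ge3 .
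\]
Since $r\to1$ as $n\to\infty$, it suffices to choose $\lambda$ small for each
$n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
\emph{Ellipsoids.} Theorem \ref{thm:multi}(i) gives
$\liminf n\Le(n,1)\ge2\pi$. For the converse take $\pi/2<\psi<\pi$ in Lemma
\ref{spike}, so that $\re H(i)<0$ for large $n$. We recall why this excludes a
common quadratic Lyapunov function (cf.\ \cite{survey}). The function
$y(t)=\re(e^{it}N_{q_-}(i))$, with real part taken entrywise, satisfies
\[
y'=\Gamma_-y+Bv_-=\Gamma_+y+Bv_+,\qquad v_-=\cos t,\qquad
v_+=v_-+2Cy=\re(H(i)e^{it}).
\]
The product $v_-v_+$ is $\frac12\re H(i)$ plus a second harmonic. So it is
negative at two times $t_0$ and $t_0+\pi/2$. At both times $y\ne0$ and
$y'=\Gamma y$ for some $\Gamma\in[\Gamma_-,\Gamma_+]$. If $X$ were a common
Lyapunov matrix, $\ps{Xy}{y'}$ would be negative at both times. But this
function is a pure second harmonic, and so takes opposite values at them.
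Hence $\limsup n\Le(n,1)\le4\psi$. Let $\psi\downarrow\pi/2$.

\emph{Compact sets, lower bound.} Let $\pi/4<a<a_*$, $n\ge n_0$, and
$nL\le8a$. By Lemma \ref{phase}, $\bar\Gamma$ is Hurwitz. A switched trajectory
solves $y'=\bar\Gamma y+Bp$ with $p=\delta Cy$ and $|\delta|\le1$. Let $p_T$ and
$\delta_T$ be $p$ and $\delta$ on $[0,T]$, extended by zero to $\R$. Then
$p_T-\delta_T\mathcal Mp_T=\delta_TCe^{t\bar\Gamma}y(0)$. By Lemma
\ref{coercive}, $\norm{p_T}_2$ is at most a constant times $|y(0)|$, uniformly
in $T$ and $\delta$. The same then holds for $\norm y_2$, and Proposition
\ref{switch}(ii) applies. Hence $\liminf n\Lc(n,1)\ge8a_*$.

\emph{Compact sets, upper bound.} Take $2a_*<\psi<\pi$ in Lemma \ref{spike},
and put $\tau=\tan(\psi/2)>\pi/2$. For large $n$, $\bar\Gamma$ is Hurwitz by
Lemma \ref{phase}. Let $\mathcal X$ be the real Hilbert space of locally square
integrable functions with $p(t+\pi)=-p(t)$. For $\sigma\ge0$ let
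$\mathcal M_\sigma$ act on $\mathcal X$ by multiplying the harmonic $e^{ilt}$,
$l$ odd, by $M(\sigma+il)$. As $n\to\infty$, $\mathcal M_0$ converges in norm to
the operator $\mathcal M_*$ that annihilates the harmonics $|l|\ge3$ and maps
$\cos t\mapsto-\tau\sin t$ and $\sin t\mapsto\tau\cos t$.

Let $\delta_0(t)=\sgn\sin2t$. The first harmonics of $\delta_0\sin t$ and
$\delta_0\cos t$ are $\frac2\pi\cos t$ and $\frac2\pi\sin t$. So the rank two
operator $\delta_0\mathcal M_*$ has the algebraically simple eigenvalues
$\pm2\tau/\pi$, and $2\tau/\pi>1$. An isolated simple real eigenvalue persists,
and remains real, under small real perturbations. Thus, for large $n$ and then
small $\sigma>0$, there are $\varrho>1$ and a nonzero $p\in\mathcal X$ with
$\delta_0\mathcal M_\sigma p=\varrho p$. Let $x$ be the $2\pi$-periodic solution
of $x'=(\bar\Gamma-\sigma I)x+Bp$. Then $Cx=\mathcal M_\sigma p\ne0$, and
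$y=e^{\sigma t}x$ solves $y'=(\bar\Gamma+\varrho^{-1}\delta_0BC)y$. This is an
unbounded switched trajectory. By Proposition \ref{switch}(i),
$\limsup n\Lc(n,1)\le4\psi$. Let $\psi\downarrow2a_*$.
\end{proof}

\subsection{Time dependent weights}

For a time dependent weight the optimal closed loop has no rational transfer
function. Instead we bound the change of the gain by one quadratic form that
does not depend on the weight. For $f\in L^2(0,\infty)$ write
$[f](t)=\norm f_{L^2(t,\infty)}$; for matrix functions we use the operator norm
pointwise.

\begin{proof}[Proof of Theorem \ref{thm:tv}]
Replacing $B$ by $\sqrt{q_-}\,B$, we may assume $q=1+\delta$ with
$0\le\delta\le\eps=1/(60n)$. The class of such weights is invariant under time
shifts, so it suffices to consider the matrices
$\Gamma^q(0)=\Gamma-BB^\star\Delta$, where $\Gamma=\Gamma_1$ and
$\Delta=P^q(0)-P_1$. Let $g(t)=e^{t\Gamma}B$, and let $\mathcal G$ be
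convolution with $g$ on $L^2(0,\infty)$. By Lemma \ref{identities},
$\mathcal G$ is a causal contraction.

\emph{Step 1: a formula for $\Delta$.} With $u=-K_1y+w$ we have
$y=e^{t\Gamma}y_0+\mathcal Gw$, and the cost equals
$\ps{P_1y_0}{y_0}+\int_0^\infty(|w|^2+\delta|y|^2)\,dt$. The minimizer satisfies
$w=-\mathcal G^\star(\delta y)$, so that
$y=(I+\mathcal G\mathcal G^\star\delta)^{-1}e^{t\Gamma}y_0$ and
$\ps{\Delta y_0}{y_0}=\int_0^\infty\delta\ps y{e^{t\Gamma}y_0}\,dt$. The operator
$\delta(I+\mathcal G\mathcal G^\star\delta)^{-1}$ is self-adjoint. By
polarization,
\begin{equation}\label{Delta}
\ps{\Delta y_0}x=\int_0^\infty\delta(t)\ps{y(t)}{e^{t\Gamma}x}\,dt
\qquad\forall x\in\R^n .
\end{equation}

\emph{Step 2: a majorant independent of the weight.} Take $y_0=Bv$ with
$|v|=1$, so that $y=gv+\mathcal Gw$. Recall that $w$ decays exponentially.
Since $\mathcal G^\star$ is an anticausal contraction, $[w]\le\eps[y]$. Split
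$w$ at time $t$. Minkowski's inequality for the first part and
$\norm{\mathcal G}\le1$ for the second give
\[
[y](2t)\le(1+\norm w_1)[g](t)+\eps[y](t).
\]
By iteration,
\[
[y]\le(1+\norm w_1)\mathcal E,\qquad
\mathcal E(t)=\sum_{j\ge1}\eps^{j-1}[g](2^{-j}t).
\]
The Hankel operator of $g$ has norm at most $\norm{N_1}_\infty\le1$. So Lemma
\ref{A2} gives
\begin{equation}\label{mass}
\int_0^\infty t^{-1/2}\mathcal E(t)\,dt\le\frac{6\sqrt2\,n}{1-\sqrt2\,\eps}\le9n .
\end{equation}
For any $f_1,f_2$, Fubini's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{dyadic}
\int_0^\infty|f_1||f_2|\,dt
=\frac1{\log2}\int_0^\infty\!\!\int_\tau^{2\tau}|f_1||f_2|\,dt\,\frac{d\tau}\tau
\le\frac32\int_0^\infty[f_1](\tau)\norm{f_2}_{L^2(\tau,2\tau)}\frac{d\tau}\tau .
\end{equation}
With $f_1=w$ and $f_2=1$ this yields
$\norm w_1\le\frac32\cdot9n\eps(1+\norm w_1)\le\frac14(1+\norm w_1)$. Hence
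$[y]\le\frac43\mathcal E$.

\emph{Step 3: small gain.} Let
$Y_\tau=\tau^{-1}\int_0^{2\tau}e^{t\Gamma^\star}e^{t\Gamma}dt$. By \eqref{Delta}
and \eqref{dyadic}, taking the supremum over $v$,
\[
|B^\star\Delta x|\le2\eps\int_0^\infty\tau^{-1/2}\mathcal E(\tau)
\ps{Y_\tau x}x^{1/2}\,d\tau .
\]
By \eqref{mass} and the Cauchy--Schwarz inequality,
\begin{equation}\label{dominate}
|B^\star\Delta x|^2\le\ps{Yx}x,\qquad
Y=36n\eps^2\int_0^\infty\tau^{-1/2}\mathcal E(\tau)Y_\tau\,d\tau .
\end{equation}
The matrix $Y$ does not depend on $q(\cdot)$. For a unit vector
$v\in\mathbb C^m$, variation of constants gives
\[
e^{t\Gamma}N_1(i\omega)v=e^{i\omega t}N_1(i\omega)v
-\int_0^tg(t-t')e^{i\omega t'}v\,dt' .
\]
Each term on the right has norm at most $\sqrt{2\tau}$ in $L^2(0,2\tau)$. So
$N_1^\star Y_\tau N_1\le8I$ on the imaginary axis, and
$\norm{Y^{1/2}N_1}_\infty^2\le8\cdot36\cdot9\,n^2\eps^2=0.72<1$. By Proposition
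\ref{brl} there is $X>0$ with
$2\ps{Xx}{\Gamma x+Bw}<|w|^2-\ps{Yx}x$ for all $x\ne0$ and all $w$. Taking
$w=-B^\star\Delta x$ and using \eqref{dominate}, we get
$\ps{Xx}{\Gamma^q(0)x}<0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Let $h(\Omega)$ be the ellipsoid of Theorem \ref{thm:tv}. The unconstrained
optimal trajectories that start in it remain in it.

(ii) The set $\mathcal D=\{h(x):x\in\Omega,\ W^q(0,x)<\infty\}$ is the same for
$q=q_-$ and $q=q_+$. It is bounded and contains a neighborhood of $0$. Suppose
that $W^q(0,x)=\ps{h(x)}{P_qh(x)}$ whenever $h(x)\in\mathcal D$, for both
weights. With $y=h(\xi)$, a feasible pair of finite cost has cost
$\ps{h(x)}{P_qh(x)}+\norm{u+K_qy}_2^2$. So minimizing trajectories converge
pointwise to $e^{t\Gamma_q}h(x)$. This trajectory is therefore feasible, and it
stays in $\mathcal D$. Then the closure of $\mathcal D$ is invariant for both
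$\Gamma_{q_-}$ and $\Gamma_{q_+}$, contrary to Proposition \ref{switch}(i).

(iii) We have $\Gamma^q(T)=\Gamma_{q_-}$. The matrix $P^q(0)$ lies between
$P_{q_+}$ and the Riccati solution for the weight $q_+$ with horizon $T$. So
$\Gamma^q(0)\to\Gamma_{q_+}$ as $T\to\infty$. For large $T$, a convex
combination of $\Gamma^q(0)$ and $\Gamma^q(T)$ has an eigenvalue with positive
real part, and Proposition \ref{switch}(i) applies.
\end{proof}

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}

The first lemma is an analogue, for conjugate functions, of Spijker's arc
length bound (\cite{spijker}). Its constant is attained by $\cos d\theta$.

\begin{lemma}\label{A1}
Let $f$ be a rational function with at most $d$ poles in the open unit disc,
counted with multiplicity, and with values in $[-1,1]$ on the unit circle. Then
the total variation of $\tilde f$ on the circle is at most $4d$.
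\end{lemma}

\begin{proof}
Let $\chi$ be a real trigonometric polynomial with $|\chi|\le1$. Let $\Xi$ be
the polynomial that equals $\chi+i\tilde\chi$ on the circle, so that
$|\re\Xi|\le1$ in the disc. For $|z|<1$ the function $f_z=1+z^2-2zf$ has no
zero on the circle. Its winding number is $0$, by continuity in $z$. So for
$z\ne0$ it has as many zeros in the disc as $f$ has poles there. Denote these
poles by $\zeta_j$, and put
\[
U(z)=\sum_j\Xi(\zeta_j)+\frac1{2\pi i}\oint_{|\zeta|=1}\Xi\,\frac{df_z}{f_z}.
\]
This function is holomorphic for $|z|<1$. For $z\ne0$ it is the sum of the
values of $\Xi$ at the zeros of $f_z$ in the disc. Hence $|\re U|\le d$. The
formula $rU'(0)=\frac1\pi\int_0^{2\pi}\re U(re^{i\theta})e^{-i\theta}d\theta$,
$0<r<1$, gives $|U'(0)|\le4d/\pi$. But $U'(0)=-\frac1{\pi i}\oint\Xi\,df$.
Therefore
\[
\Big|\int\chi\,d\tilde f\Big|=\Big|\int\tilde\chi\,df\Big|
\le\Big|\oint\Xi\,df\Big|\le4d .
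\]
Take the supremum over $\chi$.
\end{proof}

The Hankel operator of $g$ is the integral operator on $L^2(0,\infty)$ with
kernel $g(t+t')$. If $\hat g$ is the Laplace transform of $g$, the norm of this
operator is at most $\norm{\hat g-G}_\infty$ for every $G$ that is bounded and
holomorphic in the left half-plane (\cite{peller}). The first estimate below is
classical, with the better constant $2$ (cf.\ \cite{BoydDoyle,ZDG}). The second
is an elementary case of Peller's Besov estimate for nuclear Hankel operators
(\cite{peller}).

\begin{lemma}\label{A2}
Let $g(t)=Ce^{tF}B$, with $F$ Hurwitz of order $d$, and let its Hankel operator
have norm at most $\sigma$. Then
\[
\int_0^\infty\norm{g(t)}\,dt\le3d\sigma,\qquad
\int_0^\infty t^{-1/2}[g](t)\,dt\le6d\sigma .
\]
\end{lemma}

\begin{proof}
The singular value decomposition reads
$g(t+t')=\sum_{j\le d}\sigma_j\psi_j(t)\chi_j(t')^\star$, where
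$0\le\sigma_j\le\sigma$ and the $\psi_j,\chi_j$ are continuous with unit $L^2$
norm. Put $\rho=\frac12\sum_j\sigma_j(|\psi_j|^2+|\chi_j|^2)$, so that
$\int\rho\le d\sigma$. Write $t=r+(t-r)$ and average over $t/3\le r\le2t/3$.
This gives
\[
\norm{g(t)}\le\int_0^\infty\rho(r)k_r(t)\,dr,\qquad
k_r(t)=\frac3t\,\mathbf 1_{[3r/2,\,3r]}(t).
\]
Now $\norm{k_r}_1=3\log2<3$ and $\norm{k_r}_2^2=3/r$. Hence
$\int_0^\infty t^{-1/2}[k_r](t)\,dt\le\sqrt{3/r}\int_0^{3r}t^{-1/2}dt=6$. Both
estimates follow from Minkowski's inequality.
\end{proof}

The last lemma is the continuity of spectral factorization in bounded degree
(cf.\ \cite{AG}).

\begin{lemma}\label{A3}
Let $\Phi_j,V_j$ be units of uniformly bounded McMillan degree, with
$\norm{V_j}_\infty$ and $\norm{V_j^{-1}}_\infty$ bounded. If
$\norm{\Phi_j^\star\Phi_j-V_j^\star V_j}_\infty\to0$, then
$\norm{\Phi_j-V_j}_\infty\to0$.
\end{lemma}

\begin{proof}
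The units $U_j=\Phi_jV_j^{-1}$ have bounded degree, and
$\norm{U_j^\star U_j-I}_\infty\to0$. So
$\norm{U_j-(U_j^\star)^{-1}}_\infty\to0$. The function
$(U_j(i\omega)^\star)^{-1}$ has a bounded holomorphic extension to the left
half-plane. Hence the Hankel norm of the impulse response of $U_j-I$ tends to
zero. By Lemma \ref{A2}, $\norm{U_j-I}_\infty\to0$.
\end{proof}

\end{document}
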